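# FINITE LENGTH OF CONVEX FORWARD-BACKWARD ITERATIONS WITH UNIFORMLY CONDITIONED OPERATOR STEP SIZES IN FINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space. Let $A$ be the gradient of a convex function and be $\alpha$-inverse-strongly monotone, let $B$ be the subdifferential of a proper lower semicontinuous convex function, and suppose that $A+B$ has a zero. Let $\Lambda_n$ be strongly positive self-adjoint operators with $\sup_n\|\Lambda_n\|<2\alpha$, and let $x_{n+1}=(I+\Lambda_nB)^{-1}(I-\Lambda_nA)x_n$. We prove that if $H$ is finite-dimensional and the $\Lambda_n$ have bounded condition numbers, then $\sum\|x_{n+1}-x_n\|<\infty$. The limit is a zero of $A+B$ if $\sum\|\Lambda_n\|=\infty$. We assume no relation between successive step sizes and no Kurdyka–Łojasiewicz inequality. In infinite dimension, for $A=0$, a nonincreasing bound $\|\Lambda_n-I\|\le\varepsilon_n<1$ guarantees weak convergence if and only if $\sum\varepsilon_n^2/n<\infty$. As applications in finite dimension, we approximate common solutions of such inclusions and cyclically monotone equilibrium problems, and we prove that descent sequences in the sense of Attouch, Bolte and Svaiter converge for every proper lower semicontinuous convex function which has a minimizer.

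## 1. Introduction

Let $H$ be a real Hilbert space. For $\alpha>0$, a mapping $A$ is said to be $\alpha$-inverse-strongly monotone if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$$
on its domain. A bounded linear self-adjoint operator $G$ is said to be strongly positive with coefficient $\bar\gamma>0$ if $G\ge\bar\gamma I$. Its condition number is $\|G\|\,\|G^{-1}\|$.

Liu [17] approximated common solutions of an equilibrium problem and a fixed point problem by an iteration whose parameter sequences have bounded variation. Hojo and Takahashi [16] removed this requirement in the following theorem.

**Theorem 1** ([16])**.** *Let $C\subset H$ be nonempty, closed and convex, and let $A:C\to H$ be $\alpha$-inverse-strongly monotone. Let $B$ and $F$ be maximal monotone operators with resolvents $J_\lambda$ and $T_r$, such that $\operatorname{dom}F\subset C$ and $(A+B)^{-1}0\cap F^{-1}0\ne\emptyset$. Let $g$ be a $k$-contraction, let $G$ be strongly positive with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/k$. Suppose that $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,r_n>0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $0<a\le\lambda_n\le2\alpha$ and $\liminf r_n>0$. Then the sequence defined by*
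$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n\}$$
*converges strongly to a point of $(A+B)^{-1}0\cap F^{-1}0$.*

Thus scalar step sizes may vary freely. In scaled gradient and quasi-Newton methods, however, the step size is a strongly positive operator $\Lambda_n$, and the basic iteration is
$$x_{n+1}=(I+\Lambda_nB)^{-1}(I-\Lambda_nA)x_n.\tag{1.1}$$
For this iteration, conditions on the variation have remained. Combettes and Vũ [11] proved weak convergence assuming that, up to scalar factors, $(1+\eta_n)\Lambda_{n+1}\ge\Lambda_n$ with $\sum\eta_n<\infty$. Summability conditions of this kind are imposed even for convex minimization [9, 20], and they also appear in recent work such as [22].

They can be avoided if the objective function satisfies the Kurdyka–Łojasiewicz inequality [2, 10, 14]. But this inequality fails for some smooth convex functions on the plane [6]. Moreover, Bolte and Pauwels [7] constructed smooth convex functions for which exact line search and exact block coordinate minimization do not converge.

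In this paper we ask whether the freedom given by Theorem 1 extends to operator step sizes. Suppose that $A$ and $B$ are subdifferentials of convex functions, that $A+B$ has a zero, and that $H$ is finite-dimensional. Our main result, Theorem 9, states that if $\sup\|\Lambda_n\|<2\alpha$ and the condition numbers of the $\Lambda_n$ are bounded, then
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|\le\Gamma\operatorname{dist}\bigl(x_1,(A+B)^{-1}0\bigr).$$
The constant $\Gamma$ depends only on the dimension, the bound on the condition numbers and $\sup\|\Lambda_n\|/\alpha$. It is explicit but very large. In contrast to Theorem 1, the limit is not prescribed.

The restrictions cannot be dropped. The iterates may be unbounded if $A$ is not a gradient, if the condition numbers tend to infinity however slowly, or if $H$ is infinite-dimensional. In the last case we find the exact size of the admissible fluctuations of the proximal iteration, among nonincreasing bounds (Theorem 13).

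Theorem 9 follows from a geometric statement, Theorem 8. In finite dimension, a sequence which moves to *approximately* nearest points of nested convex sets with a common point has finite length, whatever the approximation factor is.

For exact nearest points this belongs to the theory of self-contracted curves; see Manselli and Pucci [18] and Daniilidis, David, Durand-Cartagena and Lemenant [12]. That theory gives the finite length of gradient and proximal iterations in a fixed Euclidean metric [5, 15]. Stepanov and Teplitskaya [21] extended it to curves which are self-contracted for an arbitrary fixed norm. The closest earlier work is that of Daniilidis, Deville and Durand-Cartagena [13]. They obtained finite length under a metric relaxation of size less than $1/\dim H$. They also obtained it under a cone condition in the plane, and showed that this cone condition does not suffice in $\mathbb R^3$.

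Sorting steps by a finite net of directions is a device from this literature. Our new ingredient is Lemma 6, which merges consecutive steps until one more supporting direction appears.

Theorem 8 also shows that, in finite dimension, convexity and the existence of a minimizer can replace the Łojasiewicz-type hypotheses in the convergence theorems of Attouch, Bolte and Svaiter [2] and of Absil, Mahony and Andrews [1]. To our knowledge these consequences are new.

## 2. Preliminaries

We denote by $\mathbb N$ the set of positive integers and by $P_K$ the metric projection onto a nonempty closed convex set $K$. For a strongly positive operator $U$ we put $\|x\|_U^2=\langle Ux,x\rangle$. Standard facts of convex analysis can be found in [3].

We say that $(A,B)$ is a *convex pair with constant $\alpha$* if

- $A=\nabla h$ for a differentiable convex function $h:H\to\mathbb R$, and $A$ is $\alpha$-inverse-strongly monotone;
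- $B=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi:H\to(-\infty,\infty]$.

In this case we put $\Phi=h+\varphi$. Then $(A+B)^{-1}0$ is the set of minimizers of $\Phi$. If $\Lambda$ is strongly positive, then $\Lambda B$ is the subdifferential of $\varphi$ for the inner product $\langle\Lambda^{-1}\cdot,\cdot\rangle$. Hence $(I+\Lambda B)^{-1}$ is single-valued and defined on all of $H$. The following inequality is well known.

**Lemma 2.** *Let $(A,B)$ be a convex pair with constant $\alpha$. Let $\Lambda$ be strongly positive with $\|\Lambda\|\le b<2\alpha$. Put $U=\Lambda^{-1}$ and $\sigma=1-b/(2\alpha)$. If $y=(I+\Lambda B)^{-1}(I-\Lambda A)x$, then $\Phi(y)<\infty$ and*
$$\Phi(y)+\sigma\|y-x\|_U^2\le\Phi(q)+\langle U(y-x),q-x\rangle,\qquad\forall q\in H.\tag{2.1}$$

*Proof.* Since $U(x-y)-Ax\in By$, we have $\varphi(y)<\infty$ and
$$\varphi(y)\le\varphi(q)+\langle U(x-y)-Ax,y-q\rangle.$$
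Since $A$ is $(1/\alpha)$-Lipschitz, $h$ is convex and $I\le bU$, we also have
$$h(y)\le h(x)+\langle Ax,y-x\rangle+\frac{\|y-x\|^2}{2\alpha}\le h(q)+\langle Ax,y-q\rangle+\frac b{2\alpha}\|y-x\|_U^2.$$
Add these inequalities and use $\langle U(x-y),y-q\rangle=\langle U(y-x),q-x\rangle-\|y-x\|_U^2$. $\square$

The next lemma follows by comparing volumes.

**Lemma 3.** *A closed ball of radius $R$ in a $k$-dimensional Euclidean space contains at most $(1+2R/\rho)^k$ points with mutual distances at least $\rho$. Consequently, it has a $\rho$-net with at most that many points.*

**Lemma 4.** *If $u,v\in H$ and $u\ne0$, then there is a self-adjoint operator $D$ with $Du=v$ and $\|D\|=\|v\|/\|u\|$.*

*Proof.* If $v=0$, take $D=0$. Otherwise the identity or a reflection in a hyperplane maps $u/\|u\|$ to $v/\|v\|$. Multiply it by $\|v\|/\|u\|$. $\square$

**Lemma 5** ([3, Lemma 5.31])**.** *Let $s_n,t_n,\omega_n\ge0$ satisfy $\sum t_n<\infty$ and $s_{n+1}\le(1+t_n)s_n-\omega_n$ for all large $n$. Then $\{s_n\}$ converges and $\sum\omega_n<\infty$.*

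## 3. Finite Length Theorem

Throughout this section, $\dim H=d<\infty$ and $M\ge1$. We fix closed convex sets $K_1\supset K_2\supset\cdots$ and a sequence $\{x_n\}$ such that
$$x_n\in K_n,\qquad\|x_{n+1}-x_n\|\le M\operatorname{dist}(x_n,K_{n+1}),\qquad\forall n\in\mathbb N.\tag{3.1}$$

A *block* is an interval $J=[i,j]$ of positive integers with $i<j$. We put
$$\ell(J)=\sum_{n=i}^{j-1}\|x_{n+1}-x_n\|,\qquad K(J)=K_j,$$
and we call $x_i,\dots,x_j$ the points of $J$. Blocks are *consecutive* if each begins at the index where the preceding one ends.

A block $J$ is *of type $(k,L)$* if there exist a point $p$ of $J$, a vector $v$ with $\|v\|\le L$ and a $k$-dimensional linear subspace $E$ such that
$$\langle v,y-p\rangle\ge\ell(J)+\|P_E(y-p)\|,\qquad\forall y\in K(J).\tag{3.2}$$
Thus $p$ is separated from $K(J)$ with a margin comparable to $\ell(J)$, and the separating vector may be tilted in $k$ directions. We record three facts.

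**(a)** Every block $[n,n+1]$ is of type $(0,M)$. Indeed, put $p=x_n$ and $\delta=\operatorname{dist}(p,K_{n+1})$. If $\delta=0$, then $x_{n+1}=x_n$ and we take $v=0$. Otherwise $v=M(P_{K_{n+1}}p-p)/\delta$ satisfies $\langle v,y-p\rangle\ge M\delta\ge\|x_{n+1}-x_n\|$ for all $y\in K_{n+1}$.

**(b)** A block of type $(k,L)$ is of type $(0,L)$. A union of $m$ consecutive blocks of type $(0,L)$ is of type $(0,mL)$. To see the latter, take the longest of the $m$ blocks and multiply its vector $v$ by $m$.

**(c)** A block $J$ of type $(0,L)$ has a point $p$ with $\ell(J)\le L\operatorname{dist}(p,K(J))$.

The following lemma is the key to the paper.

**Lemma 6.** *Let $0\le k\le d$, $L\ge1$ and $L'=(9L)^{2k+3}$. Let $J_1,\dots,J_m$ be consecutive blocks of type $(k,L)$. Then at least one of the following holds:*

1. *$J_1\cup\dots\cup J_m$ is of type $(0,L')$;*
2. *$k<d$, and $J_1\cup\dots\cup J_t$ is of type $(k+1,L')$ for some $t\le m$.*

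*Proof.* Let $p_s,v_s,E_s$ be as in (3.2) for $J_s$, and define the disc
$$\mathcal D_s=\{v_s+e:e\in E_s,\ \|e\|\le1\}.$$
By (3.2),
$$\|w\|\le2L,\qquad\langle w,y-p_s\rangle\ge\ell(J_s),\qquad\forall w\in\mathcal D_s,\ y\in K(J_s).\tag{3.3}$$
Put
$$Q=(9L)^k,\qquad\eta=\frac1{4Q},\qquad V=v_1+E_1,\qquad P=P_{E_1}.$$
Call an index $s$ *flat* if $\operatorname{dist}(w,V)\le\eta$ for all $w\in\mathcal D_s$. The index $1$ is flat. Let $t$ be the first index which is not flat, with $t=m+1$ if there is none. Put $J^*=J_1\cup\dots\cup J_{t-1}$.

*Step 1. Each flat disc passes close to one of at most $Q$ fixed points.* By Lemma 3, the ball $\{w\in V:\|w-v_1\|\le2L\}$ has a $\frac12$-net $Z$ with at most $(1+8L)^k\le Q$ points.

Let $s$ be flat and let $e\in E_s$ with $\|e\|\le1$. Since $v_s+e$ and $v_s-e$ are both within $\eta$ of $V$, we have $\|(I-P)e\|\le\eta\le\frac14$. Hence $\|Pe\|\ge\frac12\|e\|$ for all $e\in E_s$. Since $\dim E_s=\dim E_1$, it follows that $P$ maps $E_s$ onto $E_1$.

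The point $P_Vv_s=v_1+P(v_s-v_1)$ is within $2L$ of $v_1$. Choose $\zeta_s\in Z$ with $\|\zeta_s-P_Vv_s\|\le\frac12$, and then $e\in E_s$ with $Pe=\zeta_s-P_Vv_s$. Then $\|e\|\le1$. Thus $w_s=v_s+e$ belongs to $\mathcal D_s$ and satisfies $P_Vw_s=\zeta_s$. By flatness,
$$\|w_s-\zeta_s\|\le\eta.\tag{3.4}$$

*Step 2. The block $J^*$ is of type $(0,4QL)$.* Group the indices $s<t$ according to the value of $\zeta_s$. One of the groups, say $s_1<\dots<s_\nu$, satisfies
$$\sum_{i=1}^\nu\ell(J_{s_i})\ge\frac{\ell(J^*)}Q.$$
Put $w=w_{s_\nu}$. For $i<\nu$ we have $p_{s_{i+1}}\in K(J_{s_i})$ by (3.1), and $\|w-w_{s_i}\|\le2\eta$ by (3.4). So (3.3) gives
$$\langle w,p_{s_{i+1}}-p_{s_i}\rangle\ge\ell(J_{s_i})-2\eta\|p_{s_{i+1}}-p_{s_i}\|.$$
We also have $\langle w,y-p_{s_\nu}\rangle\ge\ell(J_{s_\nu})$ for $y\in K(J^*)$. The points $p_{s_i}$ occur in this order along $J^*$, so $\sum_{i<\nu}\|p_{s_{i+1}}-p_{s_i}\|\le\ell(J^*)$. Adding the inequalities, we obtain
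$$\langle w,y-p_{s_1}\rangle\ge\Bigl(\frac1Q-2\eta\Bigr)\ell(J^*)=\frac{\ell(J^*)}{2Q},\qquad\forall y\in K(J^*).$$
The vector $2Qw$ proves the claim. If $t=m+1$, then (1) holds, because $4QL\le L'$.

*Step 3. If $t\le m$, then $J=J^*\cup J_t$ is of type $(k+1,L')$.* Since $t$ is not flat, we have $V\ne H$ and so $k<d$. By Step 2 and (b), there are a point $p$ of $J$ and a vector $u$ with $\|u\|\le8QL$ such that
$$\langle u,\xi\rangle\ge\ell(J),\qquad\forall\xi\in K(J)-p.\tag{3.5}$$
Choose $w^*\in\mathcal D_t$ with $\operatorname{dist}(w^*,V)>\eta$, and write
$$w^*-v_1=e_1+e_2,\qquad e_1\in E_1,\quad e_2\perp E_1.$$
Then $\|e_1\|\le3L$ and $\|e_2\|>\eta$. Put
$$u_1=v_1+2Lu,\qquad u_2=w^*+2Lu,\qquad E=E_1\oplus\mathbb Re_2.$$

Let $\xi=y-p$ with $y\in K(J)$. For $s\in\{1,t\}$ and $w\in\mathcal D_s$, we get from (3.3) and (3.5) that
$$\langle w,\xi\rangle\ge\langle w,p_s-p\rangle\ge-2L\,\ell(J)\ge-2L\langle u,\xi\rangle.$$
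Letting $w$ run over $\mathcal D_1$, and then taking $w=w^*$, we obtain
$$\langle u_1,\xi\rangle\ge\|P\xi\|,\qquad\langle u_2,\xi\rangle\ge0.\tag{3.6}$$
Since $e_2=u_2-u_1-e_1$, it follows that
$$|\langle e_2,\xi\rangle|\le\langle u_2,\xi\rangle+\langle u_1,\xi\rangle+3L\|P\xi\|\le\langle u_2+4Lu_1,\xi\rangle.\tag{3.7}$$
Furthermore, $\|P_E\xi\|\le\|P\xi\|+\eta^{-1}|\langle e_2,\xi\rangle|$. Hence (3.5), (3.6) and (3.7) give
$$\ell(J)+\|P_E\xi\|\le\langle v,\xi\rangle,\qquad\text{where}\quad v=u+u_1+4Q(u_2+4Lu_1).$$
Finally, $\|u_1\|$ and $\|u_2\|$ are at most $18QL^2$, so
$$\|v\|\le8QL+18QL^2+360Q^2L^3\le729Q^2L^3=L'.$$
Thus (2) holds. $\square$

Define $M_0=M$, $M_{k+1}=(9M_k)^{2k+3}$ and $\Gamma_0=(d+1)M_{d+1}$.

**Lemma 7.** *Every block $J$ has a point $p$ such that $\ell(J)\le\Gamma_0\operatorname{dist}(p,K(J))$.*

*Proof.* We show by downward induction on $k$ that a union of consecutive blocks of type $(k,M_k)$ is a union of at most $d-k+1$ consecutive blocks of type $(0,M_{d+1})$. For $k=d$ this is Lemma 6.

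Let $k<d$. Apply Lemma 6. Whenever (2) occurs, remove the block that it provides and apply the lemma again to the remaining blocks. This divides the union into blocks of type $(k+1,M_{k+1})$, possibly none, followed by at most one block of type $(0,M_{k+1})$. The induction hypothesis applies to the union of the former blocks, and the assertion follows.

By (a), we may use the case $k=0$ for any block $J$. By (b), $J$ is of type $(0,\Gamma_0)$. Now apply (c). $\square$

Using Lemma 7, we bound the length by the initial distance alone.

**Theorem 8.** *For $d\in\mathbb N$ and $M\ge1$ there is a constant $\Gamma(d,M)$ with the following property. Let $\dim H=d$, let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $H$, and let $\{x_n\}$ satisfy (3.1). Then*
$$\sum_{n=1}^{N-1}\|x_{n+1}-x_n\|\le\Gamma(d,M)\operatorname{dist}(x_1,K_N),\qquad\forall N\ge2.$$

*Proof.* After a translation we may assume that $P_{K_N}x_1=0$. Put $\rho=\|x_1\|$ and $\beta=2(1+M)$. For $n<N$ we have $0\in K_{n+1}$, so (3.1) gives
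$$\|x_{n+1}\|\le\frac\beta2\|x_n\|.\tag{3.8}$$
The case $\rho=0$ is therefore trivial. Let $\rho>0$, and let $m$ be the largest integer such that $\max_{n\le N}\|x_n\|\ge\beta^m\rho$.

For $0\le j\le m$, let $n_j$ be the first index with $\|x_{n_j}\|\ge\beta^j\rho$, and put $\rho_j=\beta^{j+1}\rho/2$. By (3.8), $\|x_n\|\le\rho_j$ for all $n\le n_j$. For $j<m$ we have $\|x_{n_{j+1}}\|\ge2\rho_j$. Thus $n_j<n_{j+1}$ and $\ell([n_j,n_{j+1}])\ge\rho_j$. By Lemma 7, the block $[n_j,n_{j+1}]$ has a point $p_j$ with
$$\operatorname{dist}(p_j,K_{n_{j+1}})\ge\frac{\rho_j}{\Gamma_0},\qquad\|p_j\|\le\beta\rho_j.$$

Let $i<j<m$. The convex set $K_{n_{i+1}}$ contains $0$ and $p_j$, and hence it contains $(\rho_i/\rho_j)p_j$. Therefore
$$\Bigl\|\frac{p_i}{\rho_i}-\frac{p_j}{\rho_j}\Bigr\|\ge\frac1{\Gamma_0}.$$
The $m$ points $p_j/\rho_j$ lie in a ball of radius $\beta$, so Lemma 3 gives $m\le(1+2\beta\Gamma_0)^d$. Applying Lemma 7 to $[1,N]$, we obtain
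$$\ell([1,N])\le\Gamma_0\max_{n\le N}\|x_n\|\le\Gamma_0\beta^{m+1}\rho.$$
We may thus take $\Gamma(d,M)=\Gamma_0\beta^{1+(1+2\beta\Gamma_0)^d}$. $\square$

## 4. Convergence Theorems

We can now prove the main theorem.

**Theorem 9.** *Let $\dim H=d<\infty$. Let $(A,B)$ be a convex pair with constant $\alpha$ such that $S=(A+B)^{-1}0\ne\emptyset$. Let $\kappa\ge1$ and $0<b<2\alpha$. Let $\Lambda_n$ be self-adjoint operators such that, for some numbers $a_n>0$,*
$$a_nI\le\Lambda_n\le\kappa a_nI,\qquad\|\Lambda_n\|\le b,\qquad\forall n\in\mathbb N.\tag{4.1}$$
*Let $x_1\in H$ and let $\{x_n\}$ be generated by (1.1). Put $\sigma=1-b/(2\alpha)$, $\Gamma=\Gamma(d,\sqrt\kappa/\sigma)$ and $R=\operatorname{dist}(x_1,S)$. Then*
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|\le\Gamma R\qquad\text{and}\qquad\Phi(x_{n+1})-\min\Phi\le\frac{\Gamma(1+\Gamma)R^2}{a_1+\dots+a_n}.$$
*In particular, $\{x_n\}$ converges. If $\sum a_n=\infty$, then its limit belongs to $S$.*

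*Proof.* Put $U_n=\Lambda_n^{-1}$, $K_1=H$ and
$$K_n=\{q\in H:\Phi(q)\le\Phi(x_n)\},\qquad n\ge2.$$
Taking $q=x=x_n$ in (2.1), we see that $\{\Phi(x_n)\}$ is nonincreasing. So the sets $K_n$ are closed, convex and nested, and $K_n$ contains $x_n$ and $S$.

For $q\in K_{n+1}$, (2.1) gives
$$\sigma\|x_{n+1}-x_n\|_{U_n}^2\le\|x_{n+1}-x_n\|_{U_n}\|q-x_n\|_{U_n}.$$
Since $(\kappa a_n)^{-1}I\le U_n\le a_n^{-1}I$, we obtain
$$\|x_{n+1}-x_n\|\le\frac{\sqrt\kappa}\sigma\|q-x_n\|.$$
Thus (3.1) holds with $M=\sqrt\kappa/\sigma$, and Theorem 8 yields the first estimate.

Put $z=P_Sx_1$. Then $\|x_n-z\|\le(1+\Gamma)R$ for all $n$. Taking $q=z$ in (2.1), we get
$$a_n\bigl(\Phi(x_{n+1})-\min\Phi\bigr)\le(1+\Gamma)R\,\|x_{n+1}-x_n\|.$$
Summation and the monotonicity of $\{\Phi(x_n)\}$ give the second estimate. If $\sum a_n=\infty$, then $\Phi(x_n)\to\min\Phi$, and the limit of $\{x_n\}$ belongs to $S$ by lower semicontinuity. $\square$

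The next two examples show that the gradient structure and the bound on the condition numbers are needed already in the plane.

**Example 10.** Let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle, let $0<\varepsilon<1$, and put $A=\Omega+\varepsilon I$ and $B=0$. Then $A$ is $\frac{\varepsilon}{1+\varepsilon^2}$-inverse-strongly monotone and $A^{-1}0=\{0\}$.

Fix $\lambda>0$. Given $x_n\ne0$, Lemma 4 provides a self-adjoint $D_n$ with $D_nAx_n=-\varepsilon x_n$ and $\|D_n\|\le\varepsilon$. For $\Lambda_n=\lambda(I+D_n)$, the iteration (1.1) reads $x_{n+1}=x_n-\lambda\Omega x_n$. Hence $\|x_{n+1}\|=\sqrt{1+\lambda^2}\,\|x_n\|$, however small $\lambda$ and $\varepsilon$ are.

**Example 11.** On $\mathbb R^2$ let $A=0$ and $\varphi(\xi,\tau)=\sqrt{\xi^2+\tau^2}-\xi$. This convex function attains its minimum at the origin. Take $0=\xi_1<\xi_2<\cdots$ with $\xi_n\to\infty$, and put $x_n=(\xi_n,1)$. Define $\rho_n=(1+\xi_{n+1}^2)^{1/2}$, $s_n=\rho_n+\xi_{n+1}$ and
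$$\Lambda_n=(\xi_{n+1}-\xi_n)\rho_ns_n\begin{pmatrix}1+s_n^2&s_n\\ s_n&1\end{pmatrix}.$$
Since $\nabla\varphi(x_{n+1})=-(\rho_ns_n)^{-1}(1,-s_n)$, we have $x_n=x_{n+1}+\Lambda_n\nabla\varphi(x_{n+1})$. So the unbounded sequence $\{x_n\}$ satisfies (1.1).

The matrix in parentheses has determinant $1$ and trace $2+s_n^2$. Hence the condition number of $\Lambda_n$ is at most $(2+s_n^2)^2$. Since $1\le s_n\le2\rho_n$, the least eigenvalue $a_n$ of $\Lambda_n$ is at least $(\xi_{n+1}-\xi_n)/6$, so $\sum a_n=\infty$. Given any sequence $\kappa_n\to\infty$, we can let $\xi_n$ increase so slowly that $\|\Lambda_n\|\le1$ for all $n$ and $(2+s_n^2)^2\le\kappa_n$ for all large $n$.

We turn to spaces of arbitrary dimension. The case $\delta_n=0$ of the following theorem is contained in [11]. The theorem allows, for instance, additional fluctuations of size $1/\log n$.

**Theorem 12.** *Let $H$ be a real Hilbert space. Let $(A,B)$ be a convex pair with constant $\alpha$ such that $S=(A+B)^{-1}0\ne\emptyset$, and let $\Lambda_n$ be strongly positive with $\|\Lambda_n\|\le b<2\alpha$. Suppose that there are numbers $\lambda_n\ge\lambda>0$ and $\eta_n\ge0$ and bounded self-adjoint operators $W_n\ge I$ such that*
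$$W_{n+1}\le(1+\eta_n)W_n,\qquad\sum_{n=1}^\infty\eta_n<\infty,\qquad\sum_{n=1}^\infty\frac{\delta_n^2}n<\infty,$$
*where $\delta_n=\|\lambda_n\Lambda_n^{-1}-W_n\|$. Then every sequence generated by (1.1) converges weakly to a point of $S$.*

*Proof.* Put $\pi_n=\prod_{k<n}(1+\eta_k)$. The positive operators $W_n/\pi_n$ decrease. Hence $\mu=\sup\|W_n\|<\infty$, and $W_n$ converges pointwise to a self-adjoint operator $W\ge I$.

Let $z\in S$. For $n\ge2$ put $\Delta_n=x_{n+1}-x_n$ and $\omega_n=\Phi(x_n)-\min\Phi$. Put also $c=1/b-1/(2\alpha)$. Taking $q=x_n$ and $q=z$ in (2.1), we have
$$\omega_{n+1}+c\|\Delta_n\|^2\le\omega_n,\qquad\lambda\omega_{n+1}\le\langle W_n\Delta_n,z-x_n\rangle+\delta_n\|\Delta_n\|\,\|x_n-z\|.$$
It follows that
$$\lambda(n+1)\omega_{n+1}\le\lambda n\omega_n+\lambda\omega_{n+1}-\lambda cn\|\Delta_n\|^2$$
and
$$\|x_{n+1}-z\|_{W_n}^2\le\|x_n-z\|_{W_n}^2-2\lambda\omega_{n+1}+2\delta_n\|\Delta_n\|\,\|x_n-z\|+\mu\|\Delta_n\|^2.$$
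If $\lambda cn\ge2\mu$, then
$$2\delta_n\|\Delta_n\|\,\|x_n-z\|+(\mu-\lambda cn)\|\Delta_n\|^2\le\frac{2\delta_n^2}{\lambda cn}\|x_n-z\|^2.$$
Therefore $s_n=\|x_n-z\|_{W_n}^2+\lambda n\omega_n$ satisfies
$$s_{n+1}\le(1+\eta_n)\Bigl(1+\frac{2\delta_n^2}{\lambda cn}\Bigr)s_n-\lambda\omega_{n+1}$$
for all large $n$. By Lemma 5, $\{s_n\}$ converges and $\sum\omega_n<\infty$. Since $\{\omega_n\}$ is nonincreasing, $n\omega_n\to0$.

Thus $\{x_n\}$ is bounded, $\|x_n-z\|_{W_n}$ converges for every $z\in S$, and all weak cluster points of $\{x_n\}$ lie in $S$. Let $z$ and $z'$ be two such cluster points. Expanding $\|x_n-z\|_{W_n}^2-\|x_n-z'\|_{W_n}^2$, we see that $\langle x_n,W(z-z')\rangle$ converges. Hence $\langle z-z',W(z-z')\rangle=0$, and so $z=z'$. $\square$

This condition is sharp in the following sense. In particular, taking $\varepsilon_n$ constant, we see that Theorem 9 fails in every infinite-dimensional space for every $\kappa>1$.

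**Theorem 13.** *Let $H$ be infinite-dimensional and let $\{\varepsilon_n\}\subset(0,1)$ be nonincreasing. Consider all sequences $x_{n+1}=(I+\Lambda_n\partial\varphi)^{-1}x_n$, where $\varphi$ is a proper lower semicontinuous convex function which has a minimizer and the $\Lambda_n$ are self-adjoint with $\|\Lambda_n-I\|\le\varepsilon_n$. The following are equivalent:*

1. *$\sum\varepsilon_n^2/n<\infty$;*
2. *each of these sequences converges weakly to a minimizer of $\varphi$;*
3. *each of these sequences is bounded.*

*Proof.* We have $\|\Lambda_n^{-1}-I\|\le\varepsilon_n/(1-\varepsilon_1)$. So (1) implies (2) by Theorem 12 with $A=0$, $\alpha=b=2$, $\lambda_n=1$ and $W_n=I$. Clearly (2) implies (3).

Suppose that (1) fails, and put $\theta_j=\varepsilon_{2^j}/2$ for $j\ge0$. Since $\sum_{2^j\le n<2^{j+1}}\varepsilon_n^2/n\le4\theta_j^2$, we have $\sum\theta_j^2=\infty$. Take an orthonormal sequence $u,e_0,e_1,\dots$ and define
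$$\varphi(x)=\sum_{j=0}^\infty2^{-j}\theta_j\,|\langle x,\theta_ju-e_j\rangle|,\qquad x_n=u+\sum_{j=0}^\infty\theta_j\min\{1,2^{-j}(n-1)\}\,e_j.$$
Then $\varphi$ is convex and Lipschitz, and it attains its minimum at $0$. Moreover,
$$\|x_n\|^2\ge\sum_{2^j<n}\theta_j^2\to\infty.$$

Fix $n$, and let $i$ be the least integer $i\ge0$ with $2^i\ge n$. Put
$$\Delta_n=x_{n+1}-x_n=\sum_{j\ge i}2^{-j}\theta_je_j,\qquad t_n=\sum_{j\ge i}2^{-j}\theta_j^2,\qquad g_n=t_nu-\Delta_n.$$
The numbers $\langle x_{n+1},\theta_ju-e_j\rangle$ are nonnegative, and they vanish for $j<i$. Hence $\langle g_n,\cdot\rangle\le\varphi$, with equality at $x_{n+1}$. This gives $g_n\in\partial\varphi(x_{n+1})$. Furthermore,
$$t_n\le2\theta_i\cdot2^{-i}\theta_i\le\varepsilon_n\|\Delta_n\|\le\varepsilon_n\|g_n\|.$$
By Lemma 4, there is a self-adjoint $D_n$ with $D_ng_n=-t_nu$ and $\|D_n\|\le\varepsilon_n$. For $\Lambda_n=I+D_n$ we obtain $x_{n+1}+\Lambda_ng_n=x_n$. Thus (3) fails. $\square$

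## 5. Applications

In this section $H$ is finite-dimensional. We first return to the common solution problem of Theorem 1.

The composition used there is not suited to operator step sizes, even constant ones. To see this, let $A=0$, and let $B$ and $F$ be the normal cone operators of the lines $\mathbb R(1,0)$ and $\mathbb R(\cos t,\sin t)$ in $\mathbb R^2$. Let $\Lambda(\xi,\tau)=(\xi-\varepsilon\tau,\tau-\varepsilon\xi)$, where $0<\tan t<\varepsilon<1$. Then $(I+\Lambda B)^{-1}(\xi,\tau)=(\xi+\varepsilon\tau,0)$. Hence $(I+\Lambda B)^{-1}T_r$ multiplies $(1,0)$ by $\cos^2t+\varepsilon\cos t\sin t>1$. We therefore put the resolvent of $F$ into the forward step.

**Theorem 14.** *Let $\dim H<\infty$ and let $(A,B)$ be a convex pair with constant $\alpha$. Let $F$ be the subdifferential of a proper lower semicontinuous convex function $\psi$, and let $T_r=(I+rF)^{-1}$ for a fixed $r>0$. Suppose that $(A+B)^{-1}0\cap F^{-1}0\ne\emptyset$. Let $\{\Lambda_n\}$ satisfy (4.1) with $b<2\alpha r/(\alpha+r)$ and $\sum a_n=\infty$. Then every sequence generated by*
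$$x_{n+1}=(I+\Lambda_nB)^{-1}\Bigl(x_n-\Lambda_n\Bigl(Ax_n+\frac{x_n-T_rx_n}r\Bigr)\Bigr)$$
*has finite length and converges to a point of $(A+B)^{-1}0\cap F^{-1}0$.*

*Proof.* The mapping $F_r=(I-T_r)/r$ is $r$-inverse-strongly monotone. It is the gradient of the Moreau envelope $\psi_r$, which is a convex function whose set of minimizers is $F^{-1}0$; see [3]. Since
$$\alpha\|u\|^2+r\|v\|^2\ge\frac{\alpha r}{\alpha+r}\|u+v\|^2,\qquad\forall u,v\in H,$$
the pair $(A+F_r,B)$ is a convex pair with constant $\alpha r/(\alpha+r)$. The functions $\Phi$ and $\psi_r$ have a common minimizer, so the minimizers of $\Phi+\psi_r$ are exactly their common minimizers. The assertion follows from Theorem 9. $\square$

Let $C\subset H$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. We denote by $EP(f)$ the set of $x\in C$ such that $f(x,y)\ge0$ for all $y\in C$. We assume the following conditions.

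- (E1) For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.
- (E2) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in C$.
- (E3) $f$ is cyclically monotone, that is, $\sum_{i=1}^mf(y_i,y_{i+1})\le0$ whenever $y_1,\dots,y_m\in C$ and $y_{m+1}=y_1$.

By [23], the operator defined on $C$ by
$$A_fx=\{z\in H:f(x,y)\ge\langle y-x,z\rangle,\ \forall y\in C\}$$
is maximal monotone, and $A_f^{-1}0=EP(f)$. Its resolvent $T_rx$ is the unique $z\in C$ such that $f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**Theorem 15.** *Let $H$, $(A,B)$, $r$ and $\{\Lambda_n\}$ be as in Theorem 14. Let $f$ satisfy (E1)–(E3), and suppose that $(A+B)^{-1}0\cap EP(f)\ne\emptyset$. Then the iteration of Theorem 14, with $T_r$ the resolvent of $A_f$, has finite length and converges to a point of $(A+B)^{-1}0\cap EP(f)$.*

*Proof.* If $z_i\in A_fy_i$ and $y_{m+1}=y_1$, then $\sum\langle y_{i+1}-y_i,z_i\rangle\le\sum f(y_i,y_{i+1})\le0$. Thus $A_f$ is maximal monotone and cyclically monotone. By Rockafellar's theorem [19], it is the subdifferential of a proper lower semicontinuous convex function. Apply Theorem 14 with $F=A_f$. $\square$

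The next theorem was proved by Attouch, Bolte and Svaiter [2] for functions with the Kurdyka–Łojasiewicz property, assuming in addition a suitable cluster point. For convex functions which have a minimizer, neither assumption is needed.

**Theorem 16.** *Let $\dim H<\infty$ and let $\Phi$ be a proper lower semicontinuous convex function on $H$ which has a minimizer. Let $c_1,c_2>0$. Suppose that $\Phi(x_1)<\infty$ and that for every $n\in\mathbb N$ there is $w_{n+1}\in\partial\Phi(x_{n+1})$ with*
$$\Phi(x_{n+1})+c_1\|x_{n+1}-x_n\|^2\le\Phi(x_n),\qquad\|w_{n+1}\|\le c_2\|x_{n+1}-x_n\|.\tag{5.1}$$
*Then $\{x_n\}$ has finite length and converges to a minimizer of $\Phi$.*

*Proof.* Put $\ell_n=\|x_{n+1}-x_n\|$. If $\ell_n=0$ for some $n$, then $x_{n+1}$ is a minimizer, and by (5.1) the sequence is constant from there on. So we assume that $\ell_n>0$ for all $n$.

Consider the indices $n\ge2$ with $\ell_n\ge\ell_{n-1}/2$. If there are only finitely many, then $\sum\ell_n<\infty$. Otherwise, enumerate them as $n_1<n_2<\cdots$, and put $y_i=x_{n_i}$ and $K_i=\{q:\Phi(q)\le\Phi(y_i)\}$. Then
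$$\|y_{i+1}-y_i\|\le\sum_{n_i\le n<n_{i+1}}\ell_n\le2\ell_{n_i}.\tag{5.2}$$
For $q\in K_{i+1}$, (5.1) and convexity give
$$c_1\ell_{n_i}^2\le\Phi(y_i)-\Phi(q)\le\langle w_{n_i},y_i-q\rangle\le2c_2\ell_{n_i}\|y_i-q\|.$$
Hence
$$\ell_{n_i}\le\frac{2c_2}{c_1}\operatorname{dist}(y_i,K_{i+1})\le\frac{2c_2}{c_1}\|y_{i+1}-y_i\|.\tag{5.3}$$
By (5.2) and (5.3), $\{y_i\}$ satisfies (3.1) with $M=\max\{1,4c_2/c_1\}$. Every $K_i$ contains the minimizers of $\Phi$, so Theorem 8 gives $\sum\|y_{i+1}-y_i\|<\infty$. Using (5.3) and (5.2) again, we get $\sum\ell_n<\infty$.

In both cases $\{x_n\}$ converges and $w_n\to0$. Since the graph of $\partial\Phi$ is closed, the limit is a minimizer. $\square$

We apply this to the cyclic block proximal gradient method. Rates for the function values of such methods in the convex case are given in [4], and convergence of the iterates under the Kurdyka–Łojasiewicz inequality is proved in [8].

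**Theorem 17.** *Let $H=H_1\times\dots\times H_m$ be finite-dimensional. Let $h:H\to\mathbb R$ be convex with an $\alpha$-inverse-strongly monotone gradient $A=(A_1,\dots,A_m)$, and let $\varphi_i$ be a proper lower semicontinuous convex function on $H_i$. Suppose that $\Phi(x)=h(x)+\sum_i\varphi_i(x^i)$ has a minimizer. Let $0<a\le\lambda_{n,i}\le b<2\alpha$, let $x_1\in H$, and define*
$$x_{n+1}^i=(I+\lambda_{n,i}\partial\varphi_i)^{-1}\bigl(x_n^i-\lambda_{n,i}A_iy_{n,i}\bigr),\qquad i=1,\dots,m,$$
*where $y_{n,i}=(x_{n+1}^1,\dots,x_{n+1}^{i-1},x_n^i,\dots,x_n^m)$. Then $\{x_n\}$ has finite length and converges to a minimizer of $\Phi$.*

*Proof.* We have $\Phi(x_n)<\infty$ for $n\ge2$. Apply Lemma 2 in $H_i$ with $q=x_n^i$, keeping the other variables fixed, and sum over $i$. This gives the first inequality of (5.1) with $c_1=1/b-1/(2\alpha)$.

The vector $w_{n+1}$ with components
$$w_{n+1}^i=\frac{x_n^i-x_{n+1}^i}{\lambda_{n,i}}+A_ix_{n+1}-A_iy_{n,i}$$
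belongs to $\partial\Phi(x_{n+1})$. Since $\|x_{n+1}-y_{n,i}\|\le\|x_{n+1}-x_n\|$, the second inequality of (5.1) holds with $c_2=1/a+\sqrt m/\alpha$. Apply Theorem 16 to $\{x_n\}_{n\ge2}$. $\square$

Finally, we consider the descent condition which Absil, Mahony and Andrews [1] used for analytic functions. It is satisfied by Armijo steps whose directions make an angle at most $\theta<\pi/2$ with the negative gradient.

**Theorem 18.** *Let $\dim H=d<\infty$, and let $\Phi:H\to\mathbb R$ be a differentiable convex function whose set $S$ of minimizers is nonempty. Let $0<c\le1$. Suppose that*
$$\Phi(x_n)-\Phi(x_{n+1})\ge c\,\|\nabla\Phi(x_n)\|\,\|x_{n+1}-x_n\|,\qquad\forall n\in\mathbb N,$$
*and that $x_{n+1}=x_n$ whenever $\nabla\Phi(x_n)=0$. Then $\{x_n\}$ converges, and*
$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|\le\Gamma(d,1/c)\operatorname{dist}(x_1,S).$$

*Proof.* Put $K_n=\{q:\Phi(q)\le\Phi(x_n)\}$. These sets are closed, convex and nested, and they contain $S$. For $q\in K_{n+1}$ we have
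$$c\,\|\nabla\Phi(x_n)\|\,\|x_{n+1}-x_n\|\le\Phi(x_n)-\Phi(q)\le\|\nabla\Phi(x_n)\|\,\|x_n-q\|.$$
Hence (3.1) holds with $M=1/c$, and Theorem 8 applies. $\square$
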